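# Does noise make room for Bellman completeness? Rigidity in continuous state-action spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast rates for reinforcement learning in continuous spaces have been derived from two properties of a linear function class: closure under Bellman updates, and curvature of the greedy maximization. We ask which noisy control systems can have both. Consider a controllable analytic system with $n$ state variables and a locally invertible closed loop, driven by Gaussian noise in its actuated directions. We show that the continuation values generated by any such class span at most $\binom{n+2}{2}$ dimensions, which is the count for linear-quadratic control. The bound can fail if the noise also enters other directions. Even then, the continuation values are quadratic polynomials, in suitable coordinates, along the directions that the controller can steer. For bounded features, we give conditions under which completeness forces actions to have no effect on future value. In particular, no bounded feature map of any dimension is complete for the noisy Mountain Car problem.

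## 1 Introduction

Many methods in reinforcement learning (RL) estimate a $Q$-function by regressing Bellman updates onto a fixed set of features. Their analysis usually assumes that the span of the features is *Bellman complete*, meaning that it contains the update of each of its members. Two examples are standard. In linear Markov decision processes (MDPs), the transition operator has finite rank [9]. In linear-quadratic (LQ) control, concave quadratics are mapped to quadratics [20].

Duan and Wainwright [3] combine completeness with a curvature condition on the greedy maximization, and obtain value gaps inversely proportional to the sample size. They motivate completeness by the smoothing effect of random transitions. Ordinary noise, such as an additive Gaussian disturbance, does smooth, but its transition operator has infinite rank. This raises a question: *under such noise, which systems admit a class that is both complete and curved?*

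We show that the two properties interact strongly. Curvature gives the Bellman operator a second derivative, which is a product of gradients. Completeness forces a finite-dimensional space to be closed under this product, and few spaces are.

### 1.1 An illustrative example: Mountain Car

The experiment in [3] concerns a car with position $p\in[-1.2,0.6]$, velocity $v\in[-0.07,0.07]$ and force $a\in[-1,1]$, moving on a hill of height $m(p)$. Its dynamics are
$$
v'=\mathrm{clip}\big(v+0.0015\,a-0.0025\,m'(p)+\xi_2\big),\qquad p'=\mathrm{clip}(p+v'+\xi_1),
$$
where $\xi_1,\xi_2$ are independent Gaussians and each variable is clipped to its range. The reward is $100\max\{0,p-0.45\}^2-a^2/10$.

Fitted $Q$-iteration with 3000 features exhibits the fast rate on this problem. Those features are not claimed to be exactly complete, but one might expect that better ones would be. We prove that no bounded features are, however numerous or irregular. This does not affect the theorems of [3]. It shows that their hypotheses cannot be met exactly in this example.

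### 1.2 Contributions of this paper

**A sharp dimension bound.** Theorem 1 treats controllable systems, with any number of inputs, whose noise acts in the actuated directions. All Bellman updates from a complete class lie in an affine space of dimension at most $\binom{n+2}{2}$. An example with standard Gaussian noise in $\mathbb R^3$ shows that the restriction on the noise cannot be dropped.

**A quadratic normal form.** Theorem 2 needs neither controllability nor that restriction. On each manifold along which the input steers the state, a single local change of coordinates makes all continuation values quadratic.

**Obstructions for bounded features.** Corollary 1 and Proposition 1 treat bounded classes that are complete for all weight vectors, as in [3]. For two broad families of systems, such a class exists only if the myopic policy is optimal.

### 1.3 Related work

**Linear Bellman completeness.** Work on this condition has concentrated on algorithms [2, 6, 13, 20, 21]. Golowich and Moitra [6] observed that completeness also controls the first derivative of the Bellman operator with respect to the weights. We use the second derivative. Pates and Rantzer [16] characterize when a minimization over a cone has a linear value, which unifies LQ control and positive systems. The papers [7, 17] study when a deterministic system has an exact linear (Koopman) embedding, a property of the dynamics that involves no maximization. We know of no earlier dimension bound or normal form for complete classes of noisy systems. Smooth transitions do allow *approximate* completeness [14], which our results do not address.

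**Invariant spaces of nonlinear operators.** In one variable, a linear space preserved by a nonlinear differential operator of order $k$ has dimension at most $2k+1$ [5]. For $k=1$ this agrees with our bound at $n=1$. Our operators act in several variables and, because of the noise, are nonlocal. Two results in probability have a similar flavor: the maximal degree theorem for term structures [4], and the absence of diffusion in affine processes on compact sets [10].

Our normal form borrows two ideas. Gradient products turn quadratic forms into a Jordan algebra, as in [12]. Homogeneous convex domains have triangular parametrizations, as shown by Vinberg [19] and Ishi [8].

## 2 Rigidity of complete classes

Section 2.1 gives the set-up and Section 2.2 states the main results. Section 2.3 explains the mechanism and examines the hypotheses.

### 2.1 Noisy control systems and complete classes

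#### 2.1.1 Basic set-up

We consider a time-homogeneous MDP with states $\mathcal S\subseteq\mathbb R^n$, actions $\mathcal A\subseteq\mathbb R^m$, reward $r$ and horizon $H$. A transition has two parts. The pair $(s,a)$ first determines a *nominal state* $y=F(s,a)$ in a connected open set $\mathcal Y\subseteq\mathbb R^n$. The next state is then drawn from a noise kernel $N(y,\cdot)$. We assume that the image of $F$ has nonempty interior.

Write $Nv(y)=\int v(s')\,N(y,ds')$ and $V_f(s)=\sup_a f(s,a)$. The Bellman operator and the optimal $Q$-functions are
$$
\mathcal Tf=r+(NV_f)\circ F,\qquad f_H^\star=r,\qquad f_h^\star=\mathcal Tf_{h+1}^\star .
$$
A discount factor in front of $N$ changes none of our arguments.

#### 2.1.2 Completeness and continuation values

Let $\mathscr F$ be a finite-dimensional linear space of functions on $\mathcal S\times\mathcal A$. We call it *locally complete* if some open set $\mathcal O\subseteq\mathscr F$ containing $f_1^\star,\dots,f_H^\star$ satisfies $\mathcal T\mathcal O\subseteq\mathscr F$. It is understood that, for $f\in\mathcal O$, the function $V_f$ is finite and measurable and $N|V_f|<\infty$. We call $\mathscr F$ *complete* if we can take $\mathcal O=\mathscr F$. The closure condition of [3] implies completeness.

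Since $\mathcal T(f+c)=\mathcal Tf+c$, we may assume that $1\in\mathscr F$ and $\mathcal O+\mathbb R=\mathcal O$. The spaces of *values* and *continuation values* are
$$
\mathscr V=\operatorname{span}\{V_f:f\in\mathcal O\},\qquad \mathscr U=N\mathscr V .
$$
Both contain the constants. For $\lambda$ near $1$ we have $\mathcal T(\lambda f)-\mathcal Tf=(\lambda-1)(NV_f)\circ F$, and therefore
$$
u\circ F\in\mathscr F\qquad\text{for all }u\in\mathscr U. \tag{1}
$$

We use two conditions.

**(Inj)** If $N|v|<\infty$ and $Nv\equiv0$, then $v=0$ Lebesgue-almost everywhere on $\mathcal S$.

**(An)** Every $u\in\mathscr U$ is real-analytic on $\mathcal Y$.

Under (An), the map $u\mapsto u\circ F$ is injective, so $\mathscr U$ is finite-dimensional.

Both conditions hold, *with no smoothness assumption on the features*, in the following case: $\mathcal Y=\mathbb R^n$ and the next state is $\Psi(y+\xi)$, where $\xi$ is a nondegenerate Gaussian and $\Psi$ is a Lipschitz map onto $\mathcal S$. Indeed, up to a positive analytic factor and a linear change of variable, $Nv$ is the Laplace transform of $v\circ\Psi$ times a Gaussian density. It is thus analytic, and it vanishes only if $v\circ\Psi=0$ almost everywhere. Lipschitz maps send null sets to null sets, which gives (Inj).

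For additive Gaussian noise with singular covariance, (Inj) follows by the same argument on each translate of the support. In that case (An) follows from (1) when the features are analytic and $F$ is an analytic submersion from the interior of $\mathcal S\times\mathcal A$ onto $\mathcal Y$.

#### 2.1.3 Regular states

A state $s_0$ is *regular at stage $h$* if $f_h^\star(s_0,\cdot)$ has a maximizer $a_0$ with the following properties.

1. The pair $(s_0,a_0)$ is interior, and $r$ and $F$ are analytic near it.
2. The matrix $K=-\nabla_a^2f_h^\star$ is positive definite at $(s_0,a_0)$. Moreover, $(f_h^\star+u\circ F)(s,\cdot)$ attains its supremum in any prescribed neighborhood of $a_0$ once $(s,u)\in\mathcal S\times\mathscr U$ is close enough to $(s_0,0)$.
3. The closed-loop map $\varphi_h(s)=F(s,\pi_h^\star(s))$ has an invertible Jacobian at $s_0$, where $\pi_h^\star(s)$ is the maximizer near $a_0$.

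The second half of property 2 is automatic if $\mathcal A$ is compact, $r$ and $F$ are continuous, and $a_0$ is the only maximizer.

The first half is a local form of curvature. For a feature map $\phi$, condition (Curv2) of [3] gives $\langle w,\delta\rangle\le C\|w-w^\star\|^2$, where $\delta=\phi(s_0,a)-\phi(s_0,a_0)$. Taking $w=w^\star+\delta/(2C)$ yields $\langle w^\star,\delta\rangle\le-\|\delta\|^2/(4C)$. Hence $K\succ0$ whenever $\partial_a\phi$ is injective.

### 2.2 Complete classes are rigid

For the first theorem, let $\mathcal S=\mathcal Y$ and write $F_a=\partial_aF$.

**Controllability.** A *regular trajectory* is a sequence $s_{t+1}=\varphi_t(s_t)$, for $h\le t\le h'$, in which each $s_t$ with $t\le h'$ is regular at stage $t$. It is *controllable* if the subspaces
$$
D\varphi_{h'}\cdots D\varphi_{t+1}\;\operatorname{range}F_a\big(s_t,\pi_t^\star(s_t)\big),\qquad h\le t\le h', \tag{2}
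$$
together span $\mathbb R^n$. This is Kalman's condition for the linearized system.

**Matched noise.** The noise is *matched* if there is an analytic submersion $\zeta:\mathcal S\to\mathbb R^j$ with connected fibers such that

- $\operatorname{range}F_a(s,a)=\ker D\zeta(F(s,a))$, and
- the noise almost surely leaves $\zeta$ unchanged.

Thus $\zeta$ lists the coordinates that neither the action nor the noise can move in one step. We also count zero noise as matched.

The main example is $s'=g(s)+B(a+\xi)$, which describes mechanical systems with random forces and controlled autoregressions. If $F_a$ has rank $n$, then any noise is matched, with $j=0$.

**Theorem 1.** *Let $\mathscr F$ be locally complete, and assume (Inj) and (An). If the noise is matched and some regular trajectory is controllable, then*
$$
\dim\mathscr U\le\binom{n+2}{2}.
$$

See Section 4.2 for the proof. The bound does not involve $\dim\mathscr F$. Since $\mathbb Rr+\mathscr U\circ F$ is itself locally complete, a system of this kind that has a locally complete class has one with at most $\binom{n+2}{2}+1$ features.

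The second theorem identifies the functions in $\mathscr U$. Let $s_0$ be regular. The columns of $F_a(s,\pi_h^\star(s))$, viewed as functions of $y=\varphi_h(s)$, are analytic vector fields near $\varphi_h(s_0)$. By Nagano's theorem [15], a small neighborhood of this point is partitioned into connected immersed analytic submanifolds whose tangent spaces are spanned by these fields and their iterated Lie brackets. We call these submanifolds *control leaves*.

**Theorem 2.** *Let $\mathscr F$ be locally complete, assume (Inj) and (An), and let $s_0$ be regular. Each control leaf has a dense open subset covered by analytic charts in which every $u\in\mathscr U$ is a polynomial of degree at most two.*

See Section 4.3 for the proof. If the system is fully actuated, or more generally if the brackets span $\mathbb R^n$, these are charts of the whole nominal state. By Lemma 1(a) below, all the values $V_f$ with $f\in\mathcal O$ are then quadratic in one common chart as well, up to null sets.

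### 2.3 Intuition for rigidity

#### 2.3.1 Why degree two?

Take $F(s,a)=s+a$ and $r=-a^2/2$ in one dimension. Then
$$
\max_a\{r+\epsilon u(s+a)\}=\epsilon u(s)+\tfrac12\epsilon^2u'(s)^2+\cdots .
$$
Both coefficients must lie in $\mathscr V$. Injective noise cannot lower dimension, so the first coefficients already fill $\mathscr V$. Hence $(u')^2\in\mathscr U$.

If $u$ vanishes to order $k$ at a point, then $(u')^2$ vanishes to order $2k-2$. For $k\ge3$, iterating this step produces infinitely many independent functions. With fewer inputs than states the product of gradients can vanish identically, and much of the proof is concerned with that possibility.

#### 2.3.2 Role of the hypotheses

**Example 1 (Equality).** Let $s'=As+B(a+\xi)$ with Gaussian $\xi$, and let $r=-\|s\|^2-\|a\|^2$. Suppose that $A$ is invertible and $(A,B)$ is controllable. Quadratics in $(s,a)$ form a locally complete class, and $\mathscr U$ consists of all quadratics in $y$. So Theorem 1 is sharp for every $n$ and every number of inputs.

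**Example 2 (Coordinates matter).** In the growth model of Brock and Mirman [1], take $s'=\sqrt{as}\,e^{\xi}$ and $r=\log((1-a)s)$, with $s>0$, $a\in[0.01,0.99]$ and Gaussian $\xi$. The span of $1,\log s,\log a,\log(1-a)$ is complete, and $\mathscr U=\operatorname{span}\{1,\log y\}$.

Condition (Inj) cannot be dropped, because linear MDPs can have any rank. Invertibility of the closed loop is also needed. For $s'=a+\xi$ with $|a|\le1$, Gaussian $\xi$ and $r=-a^2$, the sums $p_1(s)+p_2(a)$ of polynomials of any fixed degree at least two form a complete class. The need for matching is less evident.

**Example 3 (Unmatched noise).** There is a single-input analytic system $s'=F(s,a)+\xi$ on $\mathbb R^3$, with standard Gaussian $\xi$, that has a controllable regular trajectory and complete classes with $\dim\mathscr U$ arbitrarily large. Appendix B gives the construction. By Theorem 1, these dimensions are impossible for analytic classes once the noise is switched off.

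## 3 Consequences for bounded features

The linear theory in [3] uses bounded features and completeness for all weights. We now show that these requirements can remove every effect of the action on future value.

### 3.1 Gaussian noise and quadratic control cost

Consider the model
$$
s'=\Psi\big(g(s)+Ba+\xi\big),\qquad r(s,a)=q(s)-c\|a\|^2 . \tag{3}
$$
Here $c>0$, the origin is interior to $\mathcal A$, $\xi$ is a nondegenerate Gaussian, and $\Psi$ is a Lipschitz map of $\mathbb R^n$ onto $\mathcal S$. Suppose that $g$ and $q$ are analytic near some interior state at which $Dg$ is invertible.

**Corollary 1.** *If model (3) has a complete class of bounded functions, then $B^\top\nabla u\equiv0$ for all $u\in\mathscr U$. In particular, $B^\top\nabla Nq\equiv0$ and the action $a=0$ is always optimal.*

See Section 4.4 for the proof. Mountain Car has the form (3), with
$$
g(p,v)=\big(p,\;v-0.0025\,m'(p)\big),\qquad B=(0,\,0.0015)^\top,
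$$
$$
\Psi(z)=\big(\mathrm{clip}(z_1+\mathrm{clip}\,z_2),\;\mathrm{clip}\,z_2\big).
$$
The slope $m'$ in [3] is singular at the two walls, where we may give it any finite value. The function $q\circ\Psi$ is nondecreasing in $z_2$, and strictly increasing on an open set. Therefore $\partial_2Nq>0$, and no bounded complete class exists.

### 3.2 General rewards and noise

The next result needs no smoothness or curvature. It applies when no continuous feedback can shrink the set of nominal states.

**Proposition 1.** *Let $\mathcal A$ be compact, $F$ continuous, and $N$ injective on bounded continuous functions. Suppose that $s\mapsto F(s,\pi(s))$ maps onto $\mathcal Y$ for every continuous $\pi:\mathcal S\to\mathcal A$. Let $\mathscr F$ be a complete class of bounded continuous functions that separates the actions at each state. Then $u(F(s,a))$ does not depend on $a$ for any $u\in\mathscr U$. Consequently, maximizing the immediate reward is optimal.*

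See Section 4.5 for the proof. By Brouwer's fixed point theorem, the surjectivity condition holds if $F(s,a)=g(s)+b(s,a)$, where $g$ is a homeomorphism of $\mathbb R^n$ and $b$ is bounded. By Wiener's Tauberian theorem, the injectivity condition holds for any additive noise whose characteristic function has no zeros.

## 4 Proofs

Both theorems and the corollary rest on one lemma, which we prove first. A matrix lemma used for Theorem 2 is deferred to Appendix A.

### 4.1 Differentiating the Bellman update

**Lemma 1.** *Let $\mathscr F$ be locally complete, assume (Inj) and (An), and let $s_0$ be regular at stage $h$. There is a connected neighborhood $\Omega$ of $s_0$, on which $\varphi=\varphi_h$ is a diffeomorphism, with the following properties.*

*(a) Each $v\in\mathscr V$ agrees almost everywhere on $\Omega$ with $u\circ\varphi$ for some $u\in\mathscr U$.*

*(b) Define $G(\varphi(s))=F_aK^{-1}F_a^\top$, evaluated at $(s,\pi_h^\star(s))$. For all $u,u'\in\mathscr U$, the function*
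$$
\Gamma(u,u')=\nabla u^\top G\,\nabla u'
$$
*agrees on $\varphi(\Omega)$ with a member of $\mathscr U$.*

*Proof.* By (1), $f_h^\star+u\circ F\in\mathcal O$ for small $u\in\mathscr U$. By regularity and the implicit function theorem, this function has a maximizing action $a(s,u)$ that is analytic for $s$ in a neighborhood $\Omega$ of $s_0$ and $u$ near $0$. Its value $W(s,u)$ is analytic there as well.

Let $\mathscr W$ be the span of the functions $W(\cdot,u)$ on $\Omega$. Let $\mathscr V_\Omega$ be the space of restrictions of $\mathscr V$ to $\Omega$, modulo null sets. Then $\mathscr W$ embeds in $\mathscr V_\Omega$, and (Inj) gives $\dim\mathscr V_\Omega\le\dim\mathscr U$.

Being finite-dimensional, $\mathscr W$ is closed under pointwise limits. It therefore contains all derivatives of $W$ with respect to $u$. Differentiating the first-order condition gives $\partial_ua(s,0)[u']=K^{-1}F_a^\top\nabla u'$. The envelope theorem then yields
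$$
\partial_uW(\cdot,0)[u]=u\circ\varphi,\qquad \partial_u^2W(\cdot,0)[u,u']=\Gamma(u,u')\circ\varphi .
$$
By (An), the map $u\mapsto u\circ\varphi$ is injective. Hence
$$
\dim\mathscr U\le\dim\mathscr W\le\dim\mathscr V_\Omega\le\dim\mathscr U .
$$
So $\mathscr U\circ\varphi=\mathscr W=\mathscr V_\Omega$, and both claims follow. ∎

### 4.2 Proof of Theorem 1

**High-level outline.** A continuation value that vanishes to high order cannot be influenced by the action. Matched noise leaves such a function unchanged, so it can be carried forward along the trajectory. Controllability then gives a contradiction.

**Step 1: Choosing a generic trajectory.** Let $\kappa(y)$ be the largest order of vanishing at $y$ of a nonzero member of $\mathscr U$, and set $k=\min_y\kappa(y)$. We have $\kappa(y)=k$ exactly when the map sending $u$ to its Taylor polynomial of degree $k$ at $y$ is injective. This asks that one of finitely many analytic minors be nonzero, so it holds on a dense open set.

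The maps $\varphi_t$ are local diffeomorphisms. After moving $s_h$ slightly, we may therefore assume that $\kappa(s_{t+1})=k$ for $h\le t\le h'$. Controllability and the conclusions of Lemma 1 survive a small move.

It suffices to prove that $k\le2$, since polynomials of degree at most two form a space of dimension $\binom{n+2}{2}$. Suppose that $k\ge3$.

**Step 2: Passing through the noise.** Let $u_t\in\mathscr U$ vanish to order exactly $k$ at $s_{t+1}$. By Lemma 1(b) at stage $t$, the function $\Gamma(u_t,u_t)$ agrees near $s_{t+1}$ with a member of $\mathscr U$. That member vanishes to order at least $2k-2>k$, so it is zero. Since $K\succ0$, we obtain
$$
F_a\big(s,\pi_t^\star(s)\big)^\top\nabla u_t\big(\varphi_t(s)\big)=0\qquad\text{for $s$ near } s_t. \tag{4}
$$

Write $u_t=Nv$ with $v\in\mathscr V$. We claim that $u_t=v$ almost everywhere. This is immediate if there is no noise. Otherwise, (4) says that $du_t$ annihilates $\ker D\zeta$ on an open set, and hence everywhere by analyticity. So $u_t$ is constant on the fibers of $\zeta$, which gives $Nu_t=u_t$. Then $N(v-u_t)=0$, and (Inj) proves the claim.

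If $t<h'$, Lemma 1(a) at stage $t+1$ now provides $u_{t+1}\in\mathscr U$ with
$$
u_t=u_{t+1}\circ\varphi_{t+1}\qquad\text{near }s_{t+1}. \tag{5}
$$
This identity holds almost everywhere, and so everywhere by continuity. In particular, $u_{t+1}$ vanishes to order exactly $k$ at $s_{t+2}$.

**Step 3: Using controllability.** Choose $u_h$ of order $k$ at $s_{h+1}$, and apply Step 2 repeatedly. By (4), (5) and the chain rule, $\nabla u_{h'}$ is orthogonal to all the subspaces (2) along every nearby trajectory. These subspaces span $\mathbb R^n$, and the endpoints of those trajectories fill a neighborhood of $s_{h'+1}$. So $u_{h'}$ is constant there, which contradicts its vanishing to order exactly $k$. ∎

### 4.3 Proof of Theorem 2

The product $\Gamma$ in Lemma 1 only involves derivatives tangent to the control leaves, so it restricts to each leaf. A function on a leaf that is annihilated by the control fields is also annihilated by their brackets, and is thus locally constant. Theorem 2 therefore follows from the next result, applied in coordinate patches of a leaf.

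**Proposition 2.** *Let $\mathscr U\ni1$ be a finite-dimensional space of analytic functions on a connected open subset of $\mathbb R^k$. Suppose that it is closed under $\Gamma(u,u')=\nabla u^\top G\nabla u'$, where $G$ is analytic and positive semidefinite. Suppose also that every local analytic solution of $G\nabla\chi=0$ is locally constant. Then every nonempty open subset contains a chart in which all members of $\mathscr U$ are polynomials of degree at most two.*

The proof has five steps. Throughout, we work inside the given open subset and shrink it as needed.

**Step 1: The gradients may be assumed to span.** Choose a point where the gradients of $\mathscr U$ have maximal rank $\rho$. Pick $u_1,\dots,u_\rho\in\mathscr U$ with independent gradients there, and complete them to a chart. Every member of $\mathscr U$ depends only on these $\rho$ coordinates, and
$$
\Gamma(u,u')=\sum_{i,j\le\rho}\Gamma(u_i,u_j)\,\partial_iu\,\partial_ju' .
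$$
The coefficients lie in $\mathscr U$, so they too depend only on these coordinates. All hypotheses pass to $\mathbb R^\rho$, and we may assume that $\rho=k$.

**Step 2: $G$ may be assumed positive definite.** Consider all analytic positive semidefinite fields $G'$, defined on smaller open sets, whose products preserve $\mathscr U$ and whose ranges contain that of $G$. Choose one that attains the largest possible rank, and shrink its domain so that the rank is constant.

For $u\in\mathscr U$, differentiation along $Z_u=G'\nabla u$ maps $\mathscr U$ into itself. Composition with the local flow $\theta_\tau$ of $Z_u$ therefore acts on $\mathscr U$ as the invertible linear map $e^{\tau Z_u}$. It follows that the product defined by the pullback $\theta_\tau^*G'$ also preserves $\mathscr U$.

By maximality, $G'+\theta_\tau^*G'$ has the same range as $G'$. So these flows preserve the distribution $\operatorname{range}G'$. The fields $Z_u$ span this distribution by Step 1, so it is involutive. If its rank were less than $k$, Frobenius' theorem would give a nonconstant $\chi$ with $G'\nabla\chi=0$, and hence $G\nabla\chi=0$. Thus $G'\succ0$. We replace $G$ by $G'$ and choose affine coordinates with $G(0)=I$.

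**Step 3: A grading of $\mathscr U$.** If $u\ne0$ vanishes to order $j\ge3$ at the origin, then $\Gamma(u,u)$ vanishes to order exactly $2j-2>j$. Taking $j$ maximal shows that no such $u$ exists. So each member of
$$
\mathscr J=\{u\in\mathscr U:u(0)=0,\ \nabla u(0)=0\}
$$
is determined by its Hessian at the origin. If $\mathscr J=0$, then $\mathscr U$ consists of the affine functions in some chart, and we are done. Assume that $\mathscr J\neq0$.

If $u,u'\in\mathscr J$ have Hessians $U,U'$, then $\Gamma(u,u')\in\mathscr J$ has Hessian $UU'+U'U$. The space of Hessians is therefore closed under taking powers. Let $U_i$ be a basis of it, and let $P$ be the orthogonal projection onto the range of $\sum_iU_i^2$. Then $P$ is a polynomial in $\sum_iU_i^2$ without constant term, so it is the Hessian of some $e\in\mathscr J$. Also $PU=UP=U$ for every Hessian $U$.

Consider the derivation $\mathsf D=\Gamma(e,\cdot)$ on $\mathscr U_+=\{u\in\mathscr U:u(0)=0\}$. It acts as multiplication by $2$ on $\mathscr J$. It acts as $P$ on $\mathscr U_+/\mathscr J$, which we identify with $\mathbb R^k$ through $u\mapsto\nabla u(0)$. So $\mathsf D(\mathsf D-1)(\mathsf D-2)=0$ on $\mathscr U_+$, and the eigenspace for $2$ is $\mathscr J$.

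Choose bases $z=(z_i)$ and $\ell=(\ell_i)$ of the eigenspaces for $0$ and $1$, with the vectors $\nabla\ell_i(0)$ orthonormal. Then $(z,\ell)$ is a chart in which $\mathsf D=\sum_i\ell_i\partial_{\ell_i}$. Members of $\mathscr J$ are thus quadratic forms in $\ell$, and every $u\in\mathscr U$ has the form
$$
u=(\text{affine function of }z)+\langle b,\ell\rangle+\tfrac12\ell^\top Q(z)\ell, \tag{6}
$$
where $b$ is constant and the last term belongs to $\mathscr J$.

**Step 4: The dependence on $z$.** Applying (6) to products of the coordinates gives
$$
\Gamma(\ell_i,\ell_j)=M_{ij}(z)+O(\|\ell\|),\qquad \Gamma(z_i,z_j)=C_{ij}(z)+O(\|\ell\|),
$$
$$
\Gamma(z_i,\ell)=c_i(z)+X_i\ell+O(\|\ell\|^2).
$$
Here $M(z)=I+\sum_jz_jL_j$ for constant symmetric matrices $L_j$, the matrices $X_i$ are constant, and $C(0)\succ0$.

For $u=\frac12\ell^\top Q(z)\ell\in\mathscr J$, the chain rule gives $\Gamma(\ell,u)=M(z)Q(z)\ell+O(\|\ell\|^2)$. By (6), the matrix $M(z)Q(z)$ is constant. Hence
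$$
u=\tfrac12\,\ell^\top M(z)^{-1}U\ell,\qquad U=Q(0). \tag{7}
$$
Let $\mathcal Q$ be the set of all such $U$. Since $Q(z)$ is symmetric, each $U\in\mathcal Q$ commutes with every $M(z)$. The function $e$ corresponds to $U=I$.

Next, expand the identity $\Gamma(z_i,e)=\mathsf Dz_i=0$ and collect the terms of degree two in $\ell$:
$$
\langle X_i\ell,\,M^{-1}\ell\rangle=\tfrac12\sum_jC_{ij}\,\ell^\top M^{-1}L_jM^{-1}\ell .
$$
Substituting $\ell=M\nu$ gives
$$
X_iM(z)+M(z)X_i^\top=\sum_jC_{ij}(z)L_j . \tag{8}
$$

The reflections in the eigenspaces of members of $\mathcal Q$ commute with all the $L_j$. Average $X_i$ under conjugation by the closed orthogonal group that they generate. This preserves (8) and makes $X_i$ commute with $\mathcal Q$. Setting $z=0$ in (8) shows that the matrices $X_i+X_i^\top$ span $\mathcal L=\operatorname{span}\{L_j\}$. The following lemma therefore applies.

**Lemma 2.** *Let $\mathcal L$ be a linear space of symmetric matrices, and let $\mathcal Q$ be a set of matrices. Let $\mathfrak g$ consist of all $X$ that commute with $\mathcal Q$ and satisfy $XM+MX^\top\in\mathcal L$ for all $M\in I+\mathcal L$. Suppose that $X\mapsto X+X^\top$ maps $\mathfrak g$ onto $\mathcal L$. Then it maps some subspace $\mathfrak t\subseteq\mathfrak g$ bijectively onto $\mathcal L$, and $XX^\top\in\mathcal L$ for all $X\in\mathfrak t$.*

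See Appendix A for the proof.

**Step 5: The quadratic chart.** After a linear change of coordinates, write $z=(M-I,z')$ with $M-I\in\mathcal L$. Introduce new coordinates $(X,z',\nu)$, with $X\in\mathfrak t$, by
$$
M=(I+X)(I+X)^\top,\qquad \ell=(I+X)\nu .
$$
By Lemma 2, this map is well defined and its differential at the origin is invertible. The old coordinates $z$ and $\ell$ have degree at most two in the new ones. Since $X$ commutes with $U$, the function (7) becomes $\frac12\nu^\top U\nu$. By (6), every member of $\mathscr U$ has degree at most two. ∎

### 4.4 Proof of Corollary 1

Conditions (Inj) and (An) hold by Section 2.1.2. Each $u\in\mathscr U$ is a Gaussian convolution of a bounded function, so it is bounded and has bounded gradient. The distinguished state is regular at stage $H$, with $a_0=0$, $\varphi=g$ and $G=BB^\top/(2c)$. By Lemma 1(b) and analytic continuation,
$$
\langle B^\top\nabla u,\,B^\top\nabla u'\rangle\in\mathscr U\qquad\text{on all of }\mathbb R^n .
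$$

Fix $u$. The bounded vector field $BB^\top\nabla u$ has integral curves $y(\tau)$ defined for all $\tau\in\mathbb R$. Differentiation along this field preserves $\mathscr U$. So $\tau\mapsto u(y(\tau))$ solves a linear differential equation with constant coefficients. Being bounded on $\mathbb R$, it is a finite sum of sinusoids and a constant.

Its derivative is $\|B^\top\nabla u\|^2\ge0$, so it is also monotone. A monotone almost periodic function is constant, and hence $B^\top\nabla u\equiv0$. Finally, $q=V_r$ belongs to $\mathscr V$, and each $f_h^\star$ equals $r$ plus a function of the state. ∎

### 4.5 Proof of Proposition 1

Since $F$ is onto and $N$ is injective, (1) gives $\dim\mathscr V=\dim\mathscr U<\infty$. The map $f\mapsto V_f$ from $\mathscr F$ to $\mathscr V$ is Lipschitz in the supremum norm. By Rademacher's theorem, it has a derivative $\Lambda_f$ at almost every $f$.

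**Step 1: Almost every greedy policy is continuous.** Let $f$ be a point of differentiability, and let $a$ maximize $f(s,\cdot)$. For all $f'\in\mathscr F$ and real $\tau$, we have $V_{f+\tau f'}(s)\ge V_f(s)+\tau f'(s,a)$. Hence $(\Lambda_ff')(s)=f'(s,a)$. Since $\mathscr F$ separates actions, the maximizer $\pi_f(s)$ is unique at every state. Compactness of $\mathcal A$ then makes $\pi_f$ continuous.

**Step 2: An invariant functional.** Define $R_f:\mathscr U\to\mathscr V$ by
$$
R_fu=\Lambda_f(u\circ F)=u\big(F(\cdot,\pi_f(\cdot))\big).
$$
By the surjectivity hypothesis, $R_fu$ takes the same values as $u$. So $R_f$ is injective, and hence bijective.

Let $\mathsf G$ be the group of linear bijections $\gamma$ of $\mathscr V$ with $\sup\gamma v=\sup v$ for all $v$. Its elements preserve the supremum norm and nonnegativity, and it is compact. It contains every $R_fR_{f'}^{-1}$. Fix a probability measure $\mu$ on $\mathcal S$ with full support, and use Haar measure to define
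$$
\lambda(v)=\int_{\mathsf G}\int_{\mathcal S}\gamma v\;d\mu\,d\gamma .
$$
Then $\lambda(v)>0$ for every nonzero $v\ge0$ in $\mathscr V$, and $\lambda(R_fu)$ does not depend on $f$.

**Step 3: Conclusion.** Fix $u\in\mathscr U$. The Lipschitz function $f\mapsto\lambda(V_f)$ has the same derivative in the direction $u\circ F$ at almost every point. By Fubini's theorem and continuity, it is affine on every line in that direction. On the line through $0$, this gives
$$
\lambda\big(V_{u\circ F}+V_{-u\circ F}\big)=0 .
$$
The function in parentheses is $\max_au(F(\cdot,a))-\min_au(F(\cdot,a))$. It is nonnegative, so it must vanish. ∎

## 5 Discussion

We have shown that smoothing by injective noise does little to produce exactly complete classes. Continuation values remain quadratic along the control leaves, and under matched noise their span is never larger than in LQ control. Example 3 shows that other noise can create additional room, although the extra functions in that example are ones the action cannot influence.

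Several questions remain. First, for underactuated systems with matched noise, Theorem 1 bounds the dimension, but we have not shown that one chart makes the values quadratic in the whole state. Second, Example 3 has a state-dependent input direction. We do not know whether the dimension bound survives unmatched Gaussian noise when the input matrix is constant. Third, our two theorems concern analytic models with interior maximizers. Finally, all our results concern exact completeness. By Corollary 1, an account of the Mountain Car experiment must allow for approximation error, and it would be useful to know how small that error can be made with a given number of features.

## A Proof of Lemma 2

The lemma is a version of the Cholesky factorization for homogeneous domains [8, 19]. We derive it from one structural fact [11, 18]: *the identity component of a real algebraic matrix group is a product $\mathsf T\mathsf K$, where $\mathsf K$ is a compact subgroup and $\mathsf T$ is a connected subgroup that is triangular in some real basis.*

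**Construction of $\mathfrak t$.** Consider the invertible matrices $\gamma$ that commute with $\mathcal Q$ and satisfy $\gamma(I+\mathcal L)\gamma^\top=I+\mathcal L$. They form a real algebraic group with Lie algebra $\mathfrak g$. Its identity component $\mathsf T\mathsf K$ acts on the convex set $\Delta$ of positive definite members of $I+\mathcal L$, and preserves the Riemannian metric $\operatorname{tr}(M^{-1}dM)^2$.

By hypothesis, the orbit of $I$ is open. It then contains a ball of fixed radius about each of its points, so it is also closed and equals $\Delta$. The group $\mathsf K$ fixes a point of $\Delta$, obtained by averaging. Hence $\mathsf T$ alone acts transitively.

Let $\mathfrak t$ be the Lie algebra of $\mathsf T$. Its members have real eigenvalues. The map $X\mapsto X+X^\top$ from $\mathfrak t$ to $\mathcal L$ is onto by transitivity. It is injective because a skew-symmetric matrix with real eigenvalues is zero.

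It remains to show that $XX^\top\in\mathcal L$. We prove this by induction on $\dim\mathfrak t$, for every Lie algebra $\mathfrak t$ that is triangular in a real basis and whose space $\mathcal L=\{X+X^\top:X\in\mathfrak t\}$ is preserved by all the maps $Y\mapsto XY+YX^\top$ with $X\in\mathfrak t$. The case $\mathfrak t=0$ is trivial.

**Finding a fixed ray.** For nonzero $X\in\mathfrak t$, the curve $e^{\tau X}e^{\tau X^\top}$ lies in $I+\mathcal L$ and is unbounded. Normalizing and passing to a limit shows that $\mathcal L$ contains a nonzero positive semidefinite matrix. The rays of such matrices form a nonempty compact invariant set.

Under a linear flow with real eigenvalues, every ray converges to a fixed ray. Apply this successively along a chain of subalgebras of $\mathfrak t$, each an ideal of codimension one in the next. At each stage, the rays fixed so far form a nonempty compact set that is invariant under the next subalgebra. We obtain a nonzero $Y\succeq0$ in $\mathcal L$ and a linear functional $\chi$ such that
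$$
XY+YX^\top=2\chi(X)\,Y\qquad\text{for all }X\in\mathfrak t .
$$

**Finding a projection in $\mathfrak t$.** Let $E$ be the orthogonal projection onto $\operatorname{range}Y$. Multiplying the last identity on the left by $I-E$ shows that $X$ preserves this range. On the range, $Y^{-1/2}(X-\chi(X)I)Y^{1/2}$ is skew-symmetric with real eigenvalues, so it is zero. Thus $XE=\chi(X)E$.

Choose $X^\circ\in\mathfrak t$ with $X^\circ+X^{\circ\top}=Y$. Then $Y=EYE=2\chi(X^\circ)E$, and we rescale so that $\chi(X^\circ)=1$. The matrix $X^\circ-E$ is skew-symmetric and vanishes on $\operatorname{range}E$. On $\ker E$ it agrees with $X^\circ$, whose eigenvalues are real. So it is zero, and $E\in\mathfrak t$.

**Induction step.** Write $X\in\mathfrak t$ as $X_0+X_1+\chi(X)E$, where
$$
X_0=(I-E)X(I-E),\qquad X_1=EX(I-E)=[E,X].
$$
Both $X_0$ and $X_1$ lie in $\mathfrak t$, and
$$
XX^\top=X_0X_0^\top+\big(X_0X_1^\top+X_1X_0^\top\big)+X_1X_1^\top+\chi(X)^2E .
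$$
The last term lies in $\mathcal L$. For the middle terms, put $Y_1=X_1+X_1^\top\in\mathcal L$. Then
$$
X_0X_1^\top+X_1X_0^\top=X_0Y_1+Y_1X_0^\top\in\mathcal L,\qquad 2X_1X_1^\top=X_1Y_1+Y_1X_1^\top\in\mathcal L .
$$
Finally, $X_0$ belongs to the smaller algebra $\mathfrak t_0=\{X\in\mathfrak t:EX=XE=0\}$. Its symmetrizations form the space $\{Y'\in\mathcal L:EY'=0\}$, which $\mathfrak t_0$ preserves. By induction, $X_0X_0^\top\in\mathcal L$. ∎

## B Details of Example 3

Let $\mathcal S=\mathcal Y=\mathbb R^3$, $\mathcal A=[-1,1]$ and $r=-a^2$. Given $(s,a)$, let $(z_1,z_2)$ be the solution at time $a$ of
$$
\dot z_1=-8z_2,\qquad \dot z_2=3z_1,
$$
started from $(s_1,s_2)$. This flow preserves $3z_1^2+8z_2^2$. Define
$$
F(s,a)=\big(2z_1,\;3z_2,\;s_1+s_3-z_1/2\big).
$$

**Completeness.** Let $\mathscr G_d$ consist of the functions
$$
v(s)=e^{-(3s_1^2+8s_2^2)/2}\,p(s_1+s_3),
$$
where $p$ is a polynomial of degree at most $d$. For standard Gaussian $\xi$, completing the square gives
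$$
\mathbb E\,v(y+\xi)=e^{-(3(y_1/2)^2+8(y_2/3)^2)/2}\;\tilde p(y_1/4+y_3),
$$
where $\tilde p$ has the same degree as $p$. At $y=F(s,a)$, the right-hand side equals $e^{-(3s_1^2+8s_2^2)/2}\,\tilde p(s_1+s_3)$, which lies in $\mathscr G_d$. Hence $\mathscr G_d+\operatorname{span}\{1,a^2\}$ is complete, and $\dim\mathscr U=d+2$.

**Controllability.** The optimal action is $0$, and the closed loop is $\varphi(s)=(2s_1,3s_2,s_3+s_1/2)$. Every state is regular. In the coordinates $(s_1,s_2,s_3-s_1/2)$, we have
$$
\varphi=\operatorname{diag}(2,3,1),\qquad F_a(s,0)=(-16s_2,\;9s_1,\;12s_2).
$$
For $H\ge3$, follow the trajectory from $s_1=s_2=1$ for three steps. The subspaces (2) are spanned by
$$
\big(-64\,(3/2)^t,\;81\,(2/3)^t,\;12\cdot3^t\big),\qquad t=0,1,2 .
$$
Up to scaling of the coordinates, these vectors form a Vandermonde matrix with the distinct nodes $3/2$, $2/3$ and $3$. They therefore span $\mathbb R^3$.
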